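# Boosting the Inference of Random Automata under Smooth Distributions and Target-Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of a deter­minis­tic finite automaton from passive examples with unreliable labels. The target has $n$ states and uniformly random transitions. The words have a fixed polynomial length, and none has more than a polynomial multiple of its uniform probability. Labels are flipped or withheld by an arbitrary rule, at any rate. Provided that the distribution and the rule do not depend on the transitions, we prove that for almost all targets a polynomial-time boosting algorithm predicts the observed labels as well as the target does, up to any inverse polynomial. It needs neither a confidence oracle nor a weak learning assumption. The proof simulates an oracle for the hidden state with signed weights on $O(\log n)$ letters. For long words and random final states, if the weight of every word and its margin over the noise are bounded below, state merging then identifies the recurrent part of the target.

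## 1. Introduction

State merging algorithms, such as RPNI (Oncina & García, 1992) and EDSM (Lang et al., 1998), infer a deterministic finite automaton (DFA) from labeled words. Since they fit every label, a few errors can ruin their output. Sebban and Janodet (2003) responded with a statistical merging rule. Janodet, Nock, Sebban and Suchier (2004) then boosted this algorithm with the help of a *confidence oracle*, which tells the learner which labels to trust. They proved that the training error on the trusted words decreases exponentially. However, their oracle is simulated by a heuristic, and their weak learning assumption is not established for any learner.

This leaves two questions. Can a weak learner for automata be proved to work on noisy data? And can boosting succeed with no information about which labels are wrong?

For worst-case targets, learning is cryptographically hard even without noise (Kearns & Valiant, 1994). We therefore consider random targets, the usual benchmark for state merging. These remain hard for statistical query algorithms if the distribution of the words may depend on the target (Angluin et al., 2010). Their learnability under the uniform distribution was long open (Fish & Reyzin, 2017). Cheng (2026) recently proved it, for two letters and clean labels.

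Flipping all labels with one common probability only rescales label averages (Kearns, 1998). Noise that depends on the word is much more troublesome. The average label of the words with a given short suffix is typically about $n^{-1/2}$, and Cheng's method relies on small differences between products of such averages. An unknown noise rate that varies between 10% and 20% distorts the averages by constant factors. A distribution supported on 1% of the words can make most of them unobservable.

We answer both questions positively for random targets over any fixed alphabet. The words may follow any distribution that is at most polynomially larger than the uniform one. The noise may depend on the word in any way, and need not be efficiently computable. We require only that both be independent of the transitions. Our algorithm then matches the error of the target, up to any inverse polynomial, in polynomial time (Theorem 1). To our knowledge, this is new even for clean labels under such distributions, and even for uniform words under word-dependent noise of small constant rate. The degree of the polynomial is large, and we make no practical claim.

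The main idea is to simulate a different oracle, one that reveals the *state* of the target in the middle of a word. The preceding $O(\log n)$ letters are far from determining this state. We nevertheless build from them a signed guess that no fixed distribution or noise rule can tell from the truth. A difference between two history lengths, which Cheng (2026) uses for uniform clean data, is our building block. We turn it into a recursive correction whose error is nearly orthogonal to any function chosen in advance.

The paper is organized as follows. Section 2 gives the model and the main theorem. Section 3 describes the weak learner and the booster, assuming the state oracle, and Section 4 simulates this oracle. Section 5 recovers the automaton by state merging under additional assumptions.

## 2. Random Automata and Noisy Sources

Let $\Sigma$ be a fixed alphabet of $\sigma\ge2$ letters. A DFA is a tuple $\langle Q,\delta,q_0,F\rangle$ with $Q=\{1,\dots,n\}$ and $F:Q\to\{-1,+1\}$. We write $q\cdot u$ for the state reached from $q$ by the word $u$, and $f(x)=F(q_0\cdot x)$. The $\sigma n$ values of $\delta$ are independent and uniform in $Q$.

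Averages over words are uniform unless they involve an example. For functions of words, $\langle g,g'\rangle=\mathbb E_x\,g(x)g'(x)$ and $\|g\|^2=\langle g,g\rangle$. Throughout, $n$ is large and $\tilde O$ hides powers of $\log n$.

A *source* is a probability law on pairs $(x,\xi)\in\Sigma^m\times[-1,1]$. The learner knows $n$ and $m$, and receives independent examples $(x,y)$ with $y=\xi f(x)$. The values $\xi=1,-1,0$ keep, flip and withhold the label, and intermediate values represent confidence weights.

The source is *$\Gamma$-smooth* if $\Pr[x]\le\Gamma\sigma^{-m}$ for all $x$. Put $c(x)=\sigma^m\Pr[x]\,\mathbb E[\xi\mid x]$ and $Y=cf$. Then $|c|\le\Gamma$ and, for every function $G$,
$$\mathbb E[y\,G(x)]=\langle Y,G\rangle. \tag{1}$$

**Theorem 1** *For every constant $a\ge1$, there is an algorithm running in time polynomial in $n$ with the following property. Fix $m\le n^a$ and an $n^a$-smooth source, and then draw $\delta$. With probability $1-o(1)$ over $\delta$, for every $q_0$ and $F$, the algorithm returns with probability at least $1-1/n$ a circuit $H:\Sigma^m\to\{-1,+1\}$ such that*
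$$\mathbb E[y\,H(x)]\ \ge\ \mathbb E[y\,f(x)]-n^{-a}.$$

The $o(1)$ is uniform over the sources. Three cases deserve mention.

- If labels are flipped by an arbitrary rule, then $\Pr[H(x)\ne y]\le\Pr[f(x)\ne y]+n^{-a}$.
- If each word has its own flipping probability, at most $1/2-\gamma$, then $\Pr[H(x)\neq f(x)]\le n^{-a}/\gamma$. The error thus falls far below the noise rate.
- Suppose that a confidence oracle trusts a set of words that does not depend on $\delta$, and that their labels are correct. After replacing the other labels by $0$, we misclassify a trusted word with probability at most $n^{-a}$.

## 3. Boosting using a State Oracle

Cut a word as $x=x'w$ with $|w|=i$. For $r:\Sigma^m\to\mathbb R$, a state $q$ and a word $u\in\Sigma^R$, define two functions of $w$:
$$r_q(w)=\mathbb E_{x'}\,\mathbf 1[q_0\cdot x'=q]\,r(x'w),\qquad r_u(w)=\mathbb E_{x''}\,r(x''uw).$$
The learner can estimate correlations with $Y_u$. To do so with $Y_q$, it would seem to need an oracle for the state at the cut. The following lemma, proved in Section 4, replaces that oracle.

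**Lemma 1** *For every constant $b\ge1$, there are $R=O(\log n)$ and a constant $B$ as follows. Fix $m\le n^b$ and $c:\Sigma^m\to[-n^b,n^b]$. With probability $1-o(1)$ over $\delta$, there are weights $\varphi_q(u)\in[-n^B,n^B]$ such that, for all $q_0$, $F$, $q$ and $1\le i\le m-R$,*
$$\big\|Y_q-\mathbb E_{u\in\Sigma^R}\,\varphi_q(u)Y_u\big\|\le n^{-b}.$$

The learner never computes these weights. It simply keeps the span of all the $Y_u$, projected on a space of polynomial dimension.

Set $\Gamma=n^a$, $\varepsilon=n^{-a}/8$, $b=2a+2$ and $\tau=n^{-b-B}$, and let $S$ be a sufficiently large polynomial. Assume that $\delta$ satisfies Lemma 1. The weak learner WL (Algorithm 1) receives a circuit $g:\Sigma^m\to[-\Gamma,\Gamma]$, the current combined hypothesis. It builds nested spaces of functions of suffixes, in the manner of the tensor-train decomposition (Oseledets, 2011).

```
W₀ ← the constant functions of the empty word;
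for i = 1 to m − R do
    Vᵢ ← span of the functions αw ↦ e′(α)e(w), with e′: Σ → ℝ and e ∈ Wᵢ₋₁;
    draw S uniform prefixes x′₁, …, x′_S of length m − i;
    estimate, within τ in norm, the projections on Vᵢ
        of all the Y_u and of all the functions w ↦ g(x′ⱼw);
    Wᵢ ← a subspace of Vᵢ of dimension at most σ^R + S,
        within τ of every estimate;
𝒲 ← span of the functions uw ↦ e′(u)e(w), with e′: Σ^R → ℝ and e ∈ W_{m−R};
return h ∈ 𝒲 within ε of P(Y − g), where P is the projection on 𝒲;
```
*Algorithm 1: Pseudo-code of WL. If $m\le R$, then $\mathcal W$ is the space of all functions on $\Sigma^m$.*

Let us check that WL runs in polynomial time. We maintain orthonormal bases. By (1), the coordinate of $Y_u$ on a basis function $e$ is the mean of $y\,\sigma^R\mathbf 1[u\text{ precedes }w]\,e(w)$, whose variance is at most $\Gamma\sigma^R$. The coordinates involving $g$ are estimated on uniform words, with variance at most $\Gamma^2$. The last line is handled in the same way. By Chebyshev's inequality, polynomially many fresh samples give any inverse polynomial accuracy and failure probability.

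To obtain the basis of $W_i$, triangularize the estimates by Householder reflections whose vectors are rounded to polynomially many bits. These reflections are rational and exactly orthogonal. A basis function is then evaluated by a product of at most $m$ matrices of polynomial size over $\mathbb Q(\sqrt\sigma)$.

The next lemma takes the place of the weak learning assumption.

**Lemma 2** *Let $r=Y-g$. Except with an arbitrarily small inverse polynomial probability, $|\langle f,r-Pr\rangle|\le\varepsilon$.*

**Proof:** Let $\Pi_i$ be the projection on the orthogonal complement of $W_i$ in $V_i$. Since the spaces are nested, $\mathrm{Id}-P$ is the sum over $i$ of the operators that apply $\Pi_i$ to the last $i$ letters. Writing $F_q(w)=F(q\cdot w)$, which has norm 1, we get
$$|\langle f,r-Pr\rangle|=\Big|\sum_{i,q}\langle F_q,\Pi_i r_q\rangle\Big|\le\sum_{i,q}\big(\|\Pi_iY_q\|+\|\Pi_ig_q\|\big).$$
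By construction, $\|\Pi_iY_u\|\le2\tau$. Lemma 1 thus gives $\|\Pi_iY_q\|\le3n^{-b}$.

Next, $S^{-1}\sum_j\mathbf 1[q_0\cdot x'_j=q]\,g(x'_j\,\cdot)$ estimates $g_q$ with mean squared error at most $\Gamma^2/S$. For large $S$, it is within $n^{-b}$ of $g_q$ for all $i$ and $q$, with the required probability. Its image under $\Pi_i$ has norm at most $2\tau$, so $\|\Pi_ig_q\|\le3n^{-b}$. The whole sum is at most $6mn^{1-b}\le\varepsilon$. □

We now boost by fitting residuals (Algorithm 2). This scheme follows distribution-specific agnostic boosting (Kalai & Kanade, 2009; Feldman, 2010) and the simulation argument of Trevisan et al. (2009).

```
g ← 0;
repeat
    h ← WL(g);  H ← sign(g), with sign(0) = +1;
    z ← an estimate of ⟨Y − g, H⟩ within ε;
    if ‖h‖ ≥ 3ε then g ← g + h;
    else if z ≤ −2ε then g ← g − εH;
    else return H;
    clip the values of g to [−Γ, Γ];
```
*Algorithm 2: Pseudo-code of the booster.*

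**Proof of Theorem 1:** Consider $\|r\|^2=\|Y-g\|^2$, initially at most $\Gamma^2$. The first update lowers it by $\|Pr\|^2-\|Pr-h\|^2\ge3\varepsilon^2$. The second lowers it by $-2\varepsilon\langle r,H\rangle-\varepsilon^2\ge\varepsilon^2$. Clipping does not increase it, because $|Y|\le\Gamma$. There are thus at most $\Gamma^2/\varepsilon^2$ updates, and we stop the algorithm if this number is exceeded. Each update adds polynomially many gates to $g$, and a union bound covers all the estimates.

At the end, $\|Pr\|\le4\varepsilon$, so Lemma 2 gives $\langle f,r\rangle\le5\varepsilon$. Moreover, $\langle H,r\rangle\ge-3\varepsilon$ and $\langle H,g\rangle=\mathbb E|g|\ge\langle f,g\rangle$. Hence $\langle H,Y\rangle\ge\langle f,Y\rangle-8\varepsilon$, and we conclude by (1). □

## 4. An Oracle Simulation

Vectors indexed by states are row vectors. Let $T_u$ be the matrix with entries $\mathbf 1[p\cdot u=q]$, and let $\mu(u)$ be the law of $p\cdot u$ for a uniform state $p$. For arrays indexed by states, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual entrywise norms.

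### 4.1. Walks that Read the Same Word

We follow a bounded number of walks of length $O(\log n)$, revealing transitions only when they are needed. A *draw* is the choice of a uniform start or the first use of a transition. It is a *hit* if it returns a state that has already been named. For constant $j$, at least $j$ hits occur with probability $\tilde O(n^{-j})$.

The *shape* of the walks is the rooted labeled graph that they trace, with the names of the states erased. If no state other than the starts is named in advance, a feasible shape with $j$ hits has probability $n^{-j}(1-\tilde O(1/n))$, and
$$\text{hits}=\text{cycle rank}+\text{starts}-\text{components}. \tag{2}$$
Cycles and components are taken here in the undirected sense.

**Lemma 3** *If $u$ is a suffix of $v$ and $|v|=O(\log n)$, then*
$$\mathbb E_\delta\Big(\mu(u)\mu(v)^\top-\frac{|u|+1}{n}\Big)^2=\tilde O(n^{-3}).$$

**Proof:** The product is the probability that two walks with independent uniform starts, reading $u$ and $v$, end at the same state. There are $|u|+1$ tree shapes for this event, one for each length of the common final segment. The first moment is thus at least $(|u|+1)/n-\tilde O(n^{-2})$.

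The second moment involves two such pairs, which form at most two components. By (2), they require at least two hits, with equality only for two disjoint trees. It is therefore at most $(|u|+1)^2/n^2+\tilde O(n^{-3})$. Expanding the square gives the claim. □

Now let $\delta,\delta'$ be independent, and assign each of $k\le4$ tokens to one of the two automata. Let $Z$ be the set of positions in which tokens of the same automaton occupy distinct states. All the tokens read the same letter. For $z,z'\in Z$, let $K(z,z')$ be the fraction of the letters that send $z$ to $z'$. Mass is lost when two tokens meet. A nonempty set of states is *closed* if no transition leaves it.

Cheng (2026) analyzes two tokens in one automaton, using replicas, a comparison of second moments, and concentration under edits. We use the same three tools.

**Lemma 4** *For every constant $\beta\ge1$, there are a constant $J$ and an integer $\ell=O(\log n)$ such that, except with probability $n^{-\beta}$, one of the following holds. Either $\delta$ or $\delta'$ has a closed set of at most $J$ states, or there is a probability vector $\rho$ on $Z$, with entries at most $n^{-k+0.1}$, such that every signed measure $\nu$ on $Z$ satisfies*
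$$\|\nu K^\ell-(\nu K^\ell\mathbf 1)\rho\|_1\le n^{-\beta}\|\nu\|_1.$$

**Proof:** Fix a large integer $r$, and put $J=8+8r$ and $d=\lceil4r\log_2n\rceil$. Let $t$ be a sufficiently large constant multiple of $d$.

*Step 1: the entries of $K^t$ are small.* The number $K^t(z,z')^r$ is the probability that $r$ independent words of length $t$ all send $z$ to $z'$. Name the states of $z$ and $z'$ in advance, and call them marked. The $kr$ walks have at least $kr$ hits with probability $\tilde O(n^{-kr})$. Suppose that they all arrive with fewer hits, and that there is no closed set of at most $J$ states.

In the graph that they trace, every unmarked vertex has an incoming and an outgoing edge. The number of hits is the number of edges minus the number of unmarked vertices. Call a vertex a *junction* if it is marked, or if its in-degree or out-degree is at least 2. There are at most $2k+2kr\le J$ junctions. They cut the graph into at most $\sigma J$ directed *arcs*, and each walk is a concatenation of arcs.

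Reveal the walks one after the other. If a walk reveals any edge, then the last edge it reveals is a hit, because the walk ends at a marked vertex. Some walk must therefore use only arcs of earlier walks. We distinguish two cases.

First, suppose that one of its arcs has length at least $d$. Two tokens reading the same word cannot enter this arc at the same time, since they never meet. Hence a factor of length $d$ occurs at two different places in the $r$ words. This has probability at most $(rt)^2\sigma^{-d}=\tilde O(n^{-kr})$.

Otherwise, the walk stays in a graph made of at most $\sigma J$ arcs shorter than $d$. From each vertex of this graph, some word of length $J+1$ cannot be read. If this failed, all the vertices within distance $J$ of that vertex would be junctions. The balls around it would then stop growing, giving a closed set of at most $J$ states. There are $\sigma^{O(d)}$ such rooted labeled graphs up to isomorphism, a bound that does not depend on $t$. Each can read a uniform word of length $t$ with probability at most $(1-\sigma^{-J-1})^{\lfloor t/(J+1)\rfloor}$. By the choice of $t$, this case has probability at most $n^{-kr}$.

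We apply Markov's inequality and a union bound over $z,z'$, with $r$ large enough. Except with probability $n^{-\beta}/2$, either there is a small closed set, or
$$K^t(z,z')\le n^{-k+0.04}\quad\text{for all }z,z'. \tag{3}$$

*Step 2: most rows of $K^t$ are close.* Fix words $u\ne v$ of length $t$, whose longest common suffix has length $j$. For independent uniform $z,\tilde z\in Z$, we claim that
$$\Pr[z\cdot u=z\cdot v\in Z]\le(j+1)^kn^{-k}+\tilde O(n^{-k-1}),$$
$$\Pr[z\cdot u=\tilde z\cdot v\in Z]\ge(j+1)^kn^{-k}-\tilde O(n^{-k-1}).$$
The second inequality follows by counting the shapes made of $k$ disjoint trees.

For the first, the two walks of a token are different and have the same ends, so their union contains a cycle. By (2), there are at least $k$ hits, with equality only if every component has exactly one cycle. Consider this case. The cycle is not directed, since a walk would then be determined by its ends and its length. The two walks are thus simple paths. They part after the longest common prefix of $u$ and $v$, join again once, and share a final segment of length at most $j$.

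The vertex where they part is the only source of the cycle. Two tokens in the same component would therefore meet there, which is excluded. Only $(j+1)^k$ shapes remain, and the claim follows.

Let $\omega=\mathbb E_zK^t(z,\cdot)$. Subtracting the two inequalities and averaging over $u,v$, we obtain
$$\mathbb E_{\delta,\delta'}\mathbb E_z\|K^t(z,\cdot)-\omega\|_2^2\le\tilde O(n^{-k-1})+\sigma^{-t}.$$
Since $|Z|\le n^k$, the quantity $D=\mathbb E_z\|K^t(z,\cdot)-\omega\|_1$ has mean $\tilde O(n^{-1/2})$.

*Step 3: reducing the failure probability.* Start from a uniform $z$. Let $D'$ be the probability that two tokens meet within $2t$ steps. Let $D''$ be the sum, over the tokens and the times below $2t$, of the squared Euclidean norm of the law of that token. Both have mean $\tilde O(1/n)$, since each is a sum of probabilities of events that require a hit. By Markov's inequality, there is a set $\mathcal M$ of pairs $(\delta,\delta')$, of probability at least $1/2$, on which $D=\tilde O(n^{-1/2})$ and $D',D''=\tilde O(1/n)$.

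Edit at most $n^{0.6}$ transitions of a pair in $\mathcal M$. By Cauchy–Schwarz and the bound on $D''$, the tokens use an edited transition within $2t$ steps with probability $\tilde O(n^{-0.2})$. The edited pair thus satisfies
$$D,\ D'=\tilde O(n^{-0.2}). \tag{4}$$
McDiarmid's (1989) inequality says that a function of $N$ independent variables, changed by at most 1 by each of them, deviates from its mean by $s$ with probability at most $2e^{-2s^2/N}$. We apply it to the Hamming distance to $\mathcal M$. This distance vanishes with probability at least $1/2$, so its mean is $O(\sqrt n)$. Hence (4) fails with probability $\exp(-\Omega(n^{0.2}))$.

*Step 4: contraction.* Assume (3) and (4), and put $h=K^t\mathbf 1$. Then
$$K^{2t}=h\omega+E,$$
where each row of $E$ has $\ell_1$ norm at most $n^{0.04}D\le n^{-0.1}$. Moreover, $\omega h=1-D'=1-o(1)$. The set $Z_1=\{z:h(z)\ge0.9\}$ thus has $\omega$-mass $1-o(1)$, and $K^{2t}(z,Z_1)\ge0.8$ for $z\in Z_1$. Consequently, the spectral radius $\lambda$ of $K$ satisfies $\lambda^{2t}\ge0.8$.

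By the Perron–Frobenius theorem, some probability vector $\rho$ satisfies $\rho K=\lambda\rho$. The bound on its entries follows from $\rho=\lambda^{-t}\rho K^t$ and (3).

If $\rho g=0$, then $0=\rho K^{2t}g=\lambda^t\,\omega g+\rho Eg$. This bounds $|\omega g|$ and gives $\|K^{2t}g\|_\infty\le3n^{-0.1}\|g\|_\infty$. Since $K$ preserves the condition $\rho g=0$, we may iterate. With $\ell=2t\lceil20\beta\rceil$, every $g$ with $\|g\|_\infty\le1$ satisfies $\|K^\ell(g-(\rho g)\mathbf 1)\|_\infty\le n^{-\beta}$. The lemma follows by duality. □

### 4.2. What a Fixed Source Can See

Fix $\beta$, and take $J$ and $\ell$ from Lemma 4. For a word $v=s_1\alpha s_2$, where $\alpha$ is a letter and $|s_1|=|s_2|=\ell$, define
$$\psi(v)=n\big(\mu(\alpha s_2)-\mu(s_2)\big),\qquad\zeta(v)=1-\psi(v)\mu(v)^\top,$$
and $M(v)_{q,q'}=\mathbf 1[q\cdot v=q'\cdot v]$ for $q\ne q'$. Call $\delta$ *good* if it has no closed set of at most $J$ states, and
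$$\mathbb E_v\,\zeta(v)^2\le n^{-0.9},\qquad\mathbb E_v\|M(v)\|_2^2\le n^{1.1}. \tag{5}$$
The vector $\psi(v)$ has total mass zero. Yet by (5) it gives the current state a weight close to 1, on average over the start.

A small closed set exists with probability at most $\sum_{j=1}^J\binom nj(j/n)^{\sigma j}=O(1/n)$. By Lemma 3, the two quantities in (5) have means $\tilde O(1/n)$ and $\tilde O(n)$. So $\delta$ is good with probability $1-o(1)$.

A *family* $I$ assigns to each $\delta$ an array $I_\delta(u)$ that depends on a word $u$ of fixed length. We set $I_\delta=0$ when $\delta$ is not good. The *visibility* of $I$ is defined by
$$\operatorname{vis}(I)^4=\mathbb E_{\delta,\delta'}\big\|\mathbb E_u\,I_\delta(u)\otimes I_{\delta'}(u)\big\|_2^2.$$
Such pairwise correlations normally serve to prove lower bounds (Blum et al., 1994; for automata, Giapitzakis et al., 2025). Here the source plays the part of the query that learns nothing.

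**Lemma 5**

1. *Visibility is a seminorm, and every fixed function $d$ satisfies $\mathbb E_\delta\|\mathbb E_u\,d(u)I_\delta(u)\|_2^2\le\operatorname{vis}(I)^2\|d\|^2$.*
2. *Let $G_\delta(v)$ be linear maps that depend on letters disjoint from those of $u$. If $\mathbb E_v\|G_\delta(v)\|_{\rm op}^2\le\gamma^2$ for every good $\delta$, then $\operatorname{vis}(GI)\le\gamma\operatorname{vis}(I)$.*
3. *The family $s\mapsto T_s-\mathbf 1\mu(s)$, for $s\in\Sigma^\ell$, has visibility at most $3n^{1/2-\beta/4}$.*

**Proof:** (1) Let $O$ be the operator $d\mapsto(\mathbb E_u\,d(u)I_\delta(u))_\delta$. The kernel of $O^*O$ at $(u,v)$ is the mean over $\delta$ of the scalar product of $I_\delta(u)$ and $I_\delta(v)$. The mean square of this kernel is $\operatorname{vis}(I)^4$. So $\operatorname{vis}(I)$ is the Schatten 4-norm of $O$, which is a norm and dominates the operator norm.

(2) The array in the definition is multiplied by $\mathbb E_v\,G_\delta(v)\otimes G_{\delta'}(v)$, whose operator norm is at most $\gamma^2$.

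(3) Place one token in each automaton. For each of the $n^2$ pairs of rows, the corresponding part of the array is $\nu K^\ell$, where $\nu$ has total mass zero and $\|\nu\|_1\le4$. Here $K$ is stochastic, so Lemma 4 bounds its norm by $4n^{-\beta}$. On the exceptional event, we bound it by 4. Hence the fourth power of the visibility is at most $32n^{2-\beta}$. □

### 4.3. A Recursively Corrected Guess

**Lemma 6** *For every constant $b\ge1$, there are constants $\beta,B$, a length $R=O(\log n)$ and, for each good $\delta$, a function $\varphi:\Sigma^R\to\mathbb R^Q$ as follows. For all $u$, we have $\sum_q\varphi_q(u)=1$ and $\|\varphi(u)\|_1\le n^B$. Moreover, the family*
$$I(u)_{p,q,q'}=\varphi_q(u)\,\mathbf 1[p\cdot u=q']\qquad(q\ne q')$$
*has visibility at most $n^{-3b-1}$.*

In other words, the weight that the guess $\varphi$ puts on wrong states is invisible.

**Proof:** We use $j^*=\lceil9b+6\rceil$ stages. Call a quantity *negligible* if it is at most $n^{C-\beta/4}$, where $C$ depends only on $j^*$. We choose $\beta$ last.

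Parts 2 and 3 of Lemma 5 give the following *restart rule*. Suppose that an expression is linear in $\nu T_s$, where $|s|=\ell$ and $\nu$ is a probability vector. Suppose also that neither $\nu$ nor the coefficients depend on $s$, and that the coefficients are at most $n^{O(j^*)}$. Then replacing $\nu T_s$ by $\mu(s)$ changes the expression by a family of negligible visibility.

At stage $j$, we have a vector $\varphi(u)$ of total mass 1, of the form $\varphi^\circ T_e$. Here $e$ consists of the last $\ell$ letters of $u$, the vector $\varphi^\circ$ does not depend on $e$, and $\|\varphi^\circ\|_1\le(5n)^j$. With $\ell$ new letters $s$ in front of $u$, put
$$\Xi(su)_{q,q'}=\varphi_q(u)\,\mu_{q'}(su)\quad(q\ne q'),$$
$$\theta(su)=\sum_{q\neq q'}\Xi(su)_{q,q'}=1-\varphi(u)\mu(su)^\top.$$
At stage 0, we take $\varphi(u)=\mu(u)$ with $|u|=\ell$. Then $\operatorname{vis}(\theta)\le1$.

*The scalar $\theta$ controls the matrix $\Xi$.* Place two tokens in each automaton. Because of the form of $\varphi$, we have $\mathbb E_{su}\,\Xi_\delta\otimes\Xi_{\delta'}=\nu K^\ell$ for a signed measure with $\|\nu\|_1\le(5n)^{2j}$. The total mass of $\nu K^\ell$ is $\mathbb E_{su}\,\theta_\delta\theta_{\delta'}$.

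By Lemma 4, the array $\nu K^\ell$ is within $n^{-\beta}\|\nu\|_1$ of this mass times $\rho$, and $\|\rho\|_2^2\le n^{-3.9}$. On the exceptional event, its norm is at most $\|\nu\|_1$. Therefore
$$\operatorname{vis}(\Xi)\le2n^{-0.975}\operatorname{vis}(\theta)+\text{negligible}. \tag{6}$$

*The correction.* Append $v=s_1\alpha s_2$, and define the next guess by
$$\varphi'(suv)=\varphi(u)T_v+\theta(su)\,\psi(v). \tag{7}$$
It has total mass 1 and the required form, since $|\theta|\le1+\|\varphi\|_1$. With $\ell$ more letters $s'$ in front, its scalar is
$$\theta'=1-\varphi(u)T_v\,\mu(s'suv)^\top-\theta(su)\,\psi(v)\,\mu(s'suv)^\top.$$

In the first product, $\varphi(u)T_v$ does not depend on $s$. Restarting at $s$ replaces $\mu(s'suv)$ by $\mu(su)T_v$, and the product becomes
$$1-\theta(su)+\sum_{q\ne q'}\Xi(su)_{q,q'}M(v)_{q,q'}.$$
In the second product, $\theta(su)\psi(v)$ does not depend on $s_1$. Restarting at $s_1$ replaces $\mu(s'suv)$ by $\mu(v)$, and the product becomes $\theta(su)(1-\zeta(v))$. So, up to a family of negligible visibility,
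$$\theta'=\theta(su)\,\zeta(v)-\sum_{q\ne q'}\Xi(su)_{q,q'}M(v)_{q,q'}.$$
The letters of $v$ are disjoint from those of $su$. Part 2 of Lemma 5, with (5) and (6), gives
$$\begin{aligned}\operatorname{vis}(\theta')&\le n^{-0.45}\operatorname{vis}(\theta)+n^{0.55}\operatorname{vis}(\Xi)+\text{negligible}\\&\le n^{-1/3}\operatorname{vis}(\theta)+\text{negligible}.\end{aligned}$$

After $j^*$ stages, $\operatorname{vis}(\Xi)\le n^{-3b-2}+\text{negligible}$. Regard the final $\varphi(u)$ as a function of $su$, which has length $R=2\ell+j^*(3\ell+1)$. Restarting at $s$ turns $I$ into $n$ copies of $\Xi$, one for each $p$. Hence $\operatorname{vis}(I)\le\sqrt n\operatorname{vis}(\Xi)+\text{negligible}$. This is at most $n^{-3b-1}$ when $\beta$ is large enough. □

**Proof of Lemma 1:** Take $\varphi$ from Lemma 6. Write $x=x''uw$, $p=q_0\cdot x''$ and $X=p\cdot u$. At $w$, the function to be bounded equals
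$$\mathbb E_{x'',u}\ c(x''uw)\,\big(\mathbf 1[X=q]-\varphi_q(u)\big)F(X\cdot w).$$
Since $\varphi$ has total mass 1,
$$\big(\mathbf 1[X=q]-\varphi_q(u)\big)F(X\cdot w)=\sum_{q'\ne q}\Big(I(u)_{p,q',q}\,F(q\cdot w)-I(u)_{p,q,q'}\,F(q'\cdot w)\Big).$$
The signs on the right do not depend on $u$. By Cauchy–Schwarz, the squared norm of our function is at most $2nS_i$, where
$$S_i=\mathbb E_{x'',w}\big\|\mathbb E_u\,c(x''uw)I(u)\big\|_2^2.$$
This quantity involves neither $q_0$, $F$ nor $q$. Because $c$ does not depend on $\delta$, part 1 of Lemma 5 gives $\mathbb E_\delta S_i\le n^{2b}\operatorname{vis}(I)^2\le n^{-4b-2}$. There are at most $n^b$ cuts. By Markov's inequality, with probability $1-o(1)$, the function $\delta$ is good and $2nS_i\le n^{-2b}$ for all $i$. □

## 5. Identification by State Merging

Theorem 1 returns a circuit. When every word carries some information, this circuit can label a complete sample, on which ordinary state merging succeeds. The condition on $c$ below holds, for instance, for uniform words with arbitrary flipping probabilities bounded by $1/2-n^{-a}$.

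**Theorem 2** *In the setting of Theorem 1, suppose also that $m\ge n^2$, that $c(x)\ge n^{-a}$ for all $x$, and that $F$ is uniformly random and independent of $\delta$. With probability $1-o(1)$, a polynomial-time algorithm returns the minimal DFA equivalent to $\langle Q,\delta,q^*,F\rangle$, for some state $q^*$ reachable from every state. This DFA disagrees with $f$ on a fraction $\exp(-\Omega(n/\log n))$ of $\Sigma^m$.*

**Proof:** We first show that long words synchronize. Apply Lemma 4 with $\beta=2$ to two tokens in $\delta$. Let $\kappa$ be the probability that a pair drawn from $\rho$ meets at the next letter. We use Lemma 3 with $u=v$, averaged over the words of lengths $\ell$ and $\ell+1$. It shows that, for almost all $\delta$, a uniform pair first meets at step $\ell+1$ with probability $(1+o(1))/n$.

Lemma 4 then gives $\kappa\ge1/(2n)$, and shows that every pair survives $\ell+1$ letters with probability at most $1-1/(3n)$. Thus a uniform word of length at least $n^2/2$ sends all the states to a single one, except with probability $\exp(-\Omega(n/\log n))$.

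Next, with probability $1-o(1)$, whenever a state is reachable from another, it is reachable in $O(\log n)$ steps (Addario-Berry et al., 2020). Let $d=O(\log n)$ exceed both this bound and $3\log_2n$.

Inequivalent states are then separated by words of length at most $d$, with probability $1-o(1)$. We recall the classical argument (Trakhtenbrot & Barzdin, 1973; Freund et al., 1997). Given $p$ and $q$, let $G_j$ be the graph on $Q$ with edges $\{p\cdot v,q\cdot v\}$ for $|v|\le j$. If $G_j$ and $G_{j+1}$ have the same components for some $j<d$, then the components never change again, and agreement up to length $d$ implies equivalence. Otherwise $G_d$ has at most $n-d$ components, and $F$ is constant on each of them with probability at most $2^{-d}$. A union bound over $p,q$ completes the argument.

Now apply Theorem 1 with a larger exponent $a'$. Since $\langle Y,f-H\rangle=2\,\mathbb E_x\,c(x)\mathbf 1[H(x)\ne f(x)]$, the circuit $H$ errs on a fraction at most $n^{a-a'}$ of $\Sigma^m$.

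Draw a uniform $x\in\Sigma^m$. Almost always, its last $\lceil m/2\rceil$ letters send every state to a single state $q^*$. Label each word $v$ of length at most $2d+1$ by the value of $H$ on the last $m$ letters of $xv$. The circuit errs on this input with probability at most $\sigma^{|v|}n^{a-a'}$. For a large constant $a'$, all these labels therefore equal $F(q^*\cdot v)$ with probability $1-o(1)$.

Finally, merge words $u,u'$ of length at most $d+1$ whenever $uv$ and $u'v$ have the same label for all $|v|\le d$. The classes are exactly the equivalence classes of the states reachable from $q^*$. Each has a representative of length at most $d$, which determines its transitions. The resulting DFA is minimal, and it agrees with $f$ on every word that synchronizes the target. □

## 6. Conclusion

For random targets and smooth distributions, boosting overcomes arbitrary label noise without a confidence oracle, as long as the distribution and the noise are independent of the transitions. The weak learning assumption is replaced by a proof, based on a signed simulation of the hidden state.

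Independence is used once, at the end of the proof of Lemma 1. It excludes noise that depends on the true class, and also confidences computed from the labels, such as the nearest neighbor oracle of Janodet et al. (2004). We do not know which of these forms of dependence can be tolerated. It also remains to obtain a practical exponent, and to identify the automaton without the lower bound on $c$ required by Theorem 2.

## References

Addario-Berry, L., Balle, B., & Perarnau, G. (2020). Diameter and stationary distribution of random r-out digraphs. *Electronic Journal of Combinatorics*, *27*(3).

Angluin, D., Eisenstat, D., Kontorovich, L., & Reyzin, L. (2010). Lower bounds on learning random structures with statistical queries. *Int. Conf. on Algorithmic Learning Theory* (pp. 194–208).

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *ACM Symp. on Theory of Computing*.

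Cheng, Y. (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.

Feldman, V. (2010). Distribution-specific agnostic boosting. *Innovations in Computer Science*.

Fish, B., & Reyzin, L. (2017). Open problem: Meeting times for learning random automata. *Conf. on Learning Theory*.

Freund, Y., Kearns, M., Ron, D., Rubinfeld, R., Schapire, R., & Sellie, L. (1997). Efficient learning of typical finite automata from random walks. *Information and Computation*, *138*, 23–48.

Giapitzakis, G., Fountoulakis, K., Nichani, E., & Lee, J. D. (2025). On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115.

Janodet, J.-C., Nock, R., Sebban, M., & Suchier, H.-M. (2004). Boosting grammatical inference with confidence oracles. *Int. Conf. on Machine Learning*.

Kalai, A., & Kanade, V. (2009). Potential-based agnostic boosting. *Advances in Neural Information Processing Systems*.

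Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Kearns, M., & Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, *41*, 67–95.

Lang, K., Pearlmutter, B., & Price, R. (1998). Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm. *Int. Colloquium on Grammatical Inference* (pp. 1–12).

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics* (pp. 148–188).

Oncina, J., & García, P. (1992). Inferring regular languages in polynomial update time. *Pattern Recognition and Image Analysis* (pp. 49–61). World Scientific.

Oseledets, I. (2011). Tensor-train decomposition. *SIAM Journal on Scientific Computing*, *33*, 2295–2317.

Sebban, M., & Janodet, J.-C. (2003). On state merging in grammatical inference: a statistical approach for dealing with noisy data. *Int. Conf. on Machine Learning* (pp. 688–695).

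Trakhtenbrot, B., & Barzdin, Y. (1973). *Finite Automata: Behavior and Synthesis*. North-Holland.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conf. on Computational Complexity*.
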